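# A Storage-Driven Phase Transition in the Time Horizon of Marginal Emissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized methods estimate marginal emissions from a short window of a multi-period dispatch problem. We ask how long that window must be in a large network. We consider lossless dispatch in the transport (network flow) model, with a battery of capacity $E$ at each of $n$ buses and no power limits on batteries or generators. Costs are smooth and strongly convex, and demands carry independent Gaussian noise of variance $\sigma^2$.

First, we prove a phase transition on the square torus whose side is a power of two, with statistically identical buses, any daily cycle and any positive line rating. For small $E$, a single period suffices at every network size. Above a finite capacity that does not depend on $n$, the required window is of order $nE^2/\sigma^2$ for large networks and long dispatch problems. No network requires a larger order. Second, on radial networks of bounded degree, where the model coincides with DC power flow, the window is bounded independently of $n$ at every capacity. Finally, when Kirchhoff's voltage law is imposed on the torus, we show that storage logarithmic in the problem size destroys locality over a range of dispatch lengths.

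## I. Introduction

A marginal emissions rate is the derivative of total emissions with respect to demand at one bus and one time. Storage lets that demand be served by generation at other times, so the derivative can involve the whole dispatch problem. Fuentes Valenzuela, Brown and Pavone [1] approximate it from a window of nearby periods. Their experiments show an error that decays exponentially in the window length, more slowly when there is more storage. They report similar behavior at several network sizes.

The scalability of this approach rests on a question that finite experiments cannot settle. With the equipment at each bus held fixed, does one window length work for networks of every size?

We show that the answer depends on both storage and topology. On a square grid with enough storage, batteries and lines pool fluctuations across the whole system. The relevant time scale becomes that of a single battery holding the entire fleet's capacity. This happens however weak the lines are. On a radial network of bounded degree it never happens.

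### A. Related Work

*a) Marginal emissions:* Implicit differentiation was applied to dynamic marginal emissions in [2], decentralized in [1] and parallelized in [3]. Recent work treats their accounting properties [4] and their dependence on congestion [5]. For a single store, Cruise et al. [6] identify a finite horizon beyond which data do not affect the current decision. We know of no earlier result that determines how the horizon of marginal emissions scales with network size.

*b) Locality:* Sensitivities decay exponentially under second-order sufficiency and constraint qualification, at a rate set by singular values [7]. Related bounds hold for network flows with strongly convex edge costs [8]. These results do not decide our question, because line flows and stored energy carry no cost in our model. Decay is caused by binding capacity limits, and the difficulty is to determine where they bind.

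*c) Random fields:* Level sets of prices solve minimum cut problems, a fact familiar from total variation denoising [9], [10]. With random demand, they are ground states of a random field Ising model. That model has no long-range order in dimension two [11], and it orders at weak disorder in dimension three [12]–[14]. A planar grid together with time is three-dimensional, which suggests our result.

The proofs in [12]–[14] use a field whose law is symmetric under a change of sign. A general daily cycle removes this symmetry. We therefore tune a uniform field, here the price, until two phases balance. This idea comes from Pirogov–Sinai theory; see [15] for disordered systems. We implement it by a self-contained multiscale argument, which adds sites one at a time in the spirit of [16].

### B. Statement of Contributions and Organization

Section II defines the model and the horizon, and gives upper bounds valid for every network. Section III contains the main results:

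- the phase transition on the square torus in the transport model, with the exact order of the horizon above it (Theorem 1);
- its absence on radial networks of bounded degree (Theorem 2);
- a weaker result for DC power flow on the torus (Proposition 3).

Section IV discusses the consequences for decentralized differentiation, and Section V concludes. Proofs are in the Appendix.

### C. Notation

For a vector $w$ and a set $S$, we write $w(S)=\sum_{x\in S}w_x$. The symbols $C$ and $c$ denote positive absolute constants, whose values may change between occurrences.

## II. The Horizon of Marginal Emissions

### A. Problem Statement

Let $G$ be a network with bus set $V$, $|V|=n$, and maximum degree at most $\Delta$. Put $X=V\times\{1,\dots,T\}$. A point $x=(v,t)$ has demand $d_x$, generation $g_x$ and state of charge $s_x$.

**Problem 1 (Dispatch with storage).**
$$
\begin{aligned}
\min_{g,f,s}\quad&\sum_{x\in X}\varphi_x(g_x)\\
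\text{s.t.}\quad&g_{v,t}-d_{v,t}=\sum_{v'\sim v}f_{vv',t}+s_{v,t}-s_{v,t-1},\\
&f_{vv',t}=-f_{v'v,t}\in[-F,F],\\
&0\le s_{v,t}\le E,\qquad s_{v,0}=s_{v,T}=E/2 .
\end{aligned}
$$

This is the transport model. The DC model further requires line flows to derive from voltage angles. On a tree, that requirement holds automatically.

**Assumption 1 (Costs).** Each $\varphi_x:\mathbb R\to\mathbb R$ is twice continuously differentiable, with $1\le\varphi_x''\le\kappa$.

**Assumption 2 (Demand).** The demands are independent Gaussian variables with arbitrary means $\bar d_x$ and common variance $\sigma^2>0$.

The dispatch is solved with all demands known. The optimal $g$ is unique. The *price* at $x$ is $p_x=\varphi_x'(g_x)$. The *supply function* $u_x=(\varphi_x')^{-1}$ has slope in $[1/\kappa,1]$.

We regard $s_{v,t}-E/2$ as a flow from $(v,t)$ to $(v,t+1)$. Then $X$ is a graph with line edges of capacity $F$ and battery edges of capacity $E/2$. We write $\operatorname{cap}(S)$ for the total capacity of the edges leaving $S$.

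### B. Price Zones and Local Estimation

The *zone* $Z(x)$ is the connected component of $\{y:p_y=p_x\}$ containing $x$. The following description is standard in total variation problems. Appendix A gives a proof.

**Lemma 1.** *Let Assumption 1 hold. For $h\in\mathbb R$, put $w_x=d_x-u_x(h)$. The set $\{p>h\}$ maximizes $w(S)-\operatorname{cap}(S)$, and $\{p<h\}$ maximizes $-w(S)-\operatorname{cap}(S)$.*

*Prices are $\kappa$-Lipschitz in $d$ in the maximum norm. For almost every $d$, distinct zones have distinct prices, and*
$$
\frac{\partial p_y}{\partial d_x}=\frac{\mathbf 1\{y\in Z(x)\}}{\sum_{z\in Z(x)}u_z'(p_z)},\qquad
J_{yx}:=\frac{\partial g_y}{\partial d_x}=u_y'(p_y)\frac{\partial p_y}{\partial d_x}. \tag{1}
$$

Each column of $J$ is thus a probability vector. For $W\subset X$, let
$$\rho_x(W)=\sum_{y\notin W}J_{yx}$$
be the share of a marginal unit at $x$ that is generated outside $W$. Let $W_\omega(x)$ consist of all buses in the periods within $\omega$ of $x$. Define
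$$
R(\omega)=\frac1{|X|}\sum_{x\in X}\mathbb E\,\rho_x(W_\omega(x)),\qquad
H=\min\{\omega\ge0:R(\omega)\le1/2\}.
$$
We call $H$ the *horizon*.

These quantities measure the accuracy of local estimation. Given emission rates $e\in[0,1]^X$, the marginal emissions rate at $x$ is $\sum_ye_yJ_{yx}$. Suppose an estimator knows the demands, the costs and the exact dispatch, but sees $e$ only on $W=W_\omega(x)$.

Changing the unseen rates from $0$ to $1$ changes the true answer by $\rho_x(W)$. The worst-case error is therefore at least $\rho_x(W)/2$. Conversely, the $u'$-weighted average of $e$ over $\{y\in W:p_y=p_x\}$ has error at most $\rho_x(W)$. So $R(\omega)$ is, within a factor of two, the mean of the best achievable worst-case errors.

### C. Bounds for Arbitrary Networks

**Lemma 2.** *Under Assumptions 1 and 2, the following hold for every $W\subset X$, $x\in X$, $h\in\mathbb R$, $\eta>0$ and integer $a\ge1$.*

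1. $\sum_{y\in W}\mathbb E\rho_y(W)\le\operatorname{cap}(W)\sqrt{|W|}/\sigma$.
2. $\mathbb E\big[(1-\rho_x(W))\,\mathbf 1\{|p_x-h|\le\eta\}\big]\le\eta\sqrt{|W|}/\sigma$.
3. *Outside an event of probability at most $(\Delta+3)^aa\eta/\sigma$, if $|Z(x)|\le a$, then the zone of $x$ under any price vector within $\eta/2$ of $p$ in the maximum norm is contained in $Z(x)$.*

Part 2 is an averaging estimate of the kind introduced by Wegner [17]. It says that a nearly deterministic price must belong to a large zone.

**Proposition 1.** *Under Assumptions 1 and 2, every network satisfies*
$$H\le8nE^2/\sigma^2 .$$
*If $\Delta F(E+\sigma)\le\sigma^2/24$, then $H\le32E^2/\sigma^2$.*

Both results are proved in Appendix B. The first bound is the diffusion time of one battery of capacity $nE$ facing noise of variance $n\sigma^2$. The second is the diffusion time of an isolated bus.

## III. Locality in Meshed and Radial Networks

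### A. A Phase Transition on the Square Grid

**Assumption 3 (Grid with a daily cycle).** The network is the torus $(\mathbb Z/N\mathbb Z)^2$, where $N\ge4$ is a power of two, so $n=N^2$. The means $\bar d_{v,t}=\bar d_t$ and costs $\varphi_{v,t}=\varphi_t$ do not depend on the bus and have period $P$ in $t$.

Let $h_0$ solve $\sum_{t=1}^P(\bar d_t-u_t(h_0))=0$. We measure the size of the cycle by
$$E_0=\sum_{t=1}^P|\bar d_t-u_t(h_0)| .$$

**Theorem 1 (Phase transition).** *Let Assumptions 1–3 hold, and let $F>0$ and $\varepsilon\in(0,1)$.*

*(a) There is $E_->0$, depending only on $\varepsilon,F,\sigma,\kappa$, such that $R(0)\le\varepsilon$ for all $E\le E_-$, all $N$ and all $T$.*

*(b) There is an absolute constant $C$ with the following property. Fix*
$$
E\ \ge\ E_+:=C\max\Big\{\frac{\sigma^2}{\varepsilon^2F},\ PF,\ E_0\Big\}.
$$
*Then, for all sufficiently large $N$ and all $T\ge nE^2/\sigma^2$,*
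$$
R(\omega)\ge1-\varepsilon\qquad\text{for every }\ \omega\le\frac{\varepsilon^6}{C\kappa^2}\,\frac{nE^2}{\sigma^2}.
$$

Take $\varepsilon=1/3$. Then $H=0$ for $E\le E_-$. In the setting of (b), Proposition 1 supplies a matching upper bound:
$$
\frac c{\kappa^2}\,\frac{nE^2}{\sigma^2}\ \le\ H\ \le\ 8\,\frac{nE^2}{\sigma^2}. \tag{2}
$$

For weak lines we can also locate the transition up to constants. Suppose $F\le\min\{\sigma/200,\ \sigma/\sqrt P,\ \sigma^2/E_0\}$. Then $H\le32E^2/\sigma^2$ when $EF\le c\sigma^2$, while (2) holds for large $N$ and $T$ when $EF\ge C\sigma^2$.

Part (a) is proved in Appendix C. Part (b) rests on the following statement, proved in Appendix D: most prices lie within $O(1/n)$ of one deterministic number.

**Proposition 2 (Price rigidity).** *Let Assumptions 1–3 hold, let $\delta\in(0,1)$, and fix $E\ge C\max\{\sigma^2/(\delta^2F),PF,E_0\}$. For all sufficiently large $N$, there is a deterministic $h_*$ such that, for all $T\ge nE^2/\sigma^2$,*
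$$
\frac1{|X|}\sum_{x\in X}\mathbb P\Big(|p_x-h_*|>\frac{4\kappa\sigma^2}{\delta^2nE}\Big)\le C\delta .
$$

*Proof of Theorem 1(b).* A window has at most $n(2\omega+1)$ points. Proposition 2 and Lemma 2(2) give
$$
1-R(\omega)\le C\delta+\frac{4\kappa\sigma}{\delta^2E}\sqrt{\frac{2\omega+1}n}.
$$
The last term is at most $\delta$ if $2\omega+1\le\delta^6nE^2/(16\kappa^2\sigma^2)$. Take $\delta$ to be a small absolute multiple of $\varepsilon$. ∎

### B. Radial Networks

**Theorem 2 (No transition on trees).** *Let Assumptions 1 and 2 hold, and let $G$ be a tree of maximum degree at most $\Delta$. For every $\varepsilon>0$ there is $\omega_0$, depending only on $\varepsilon,\Delta,\kappa$ and $(E+F)/\sigma$, such that $R(\omega_0)\le\varepsilon$.*

The bound is uniform over $n$, $T$, the mean demands and the costs. The proof, in Appendix C, adapts the argument of Aizenman and Wehr [11] to zone sizes.

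The difference between the two theorems comes from a comparison of scales. A subtree with about $k$ buses, observed for $k$ periods, has net demand fluctuations of order $k$. Its boundary capacity is also of order $k$, so fluctuations can saturate the boundary at every scale. A $k\times k$ part of the grid, observed for $k$ periods, has fluctuations of order $k^{3/2}$ and boundary capacity of order $k^2$.

### C. Kirchhoff's Voltage Law

Lemma 1 does not hold for DC power flow on a meshed network, and we do not prove Theorem 1 for that model. A direct construction shows that locality still fails when storage is logarithmically large.

**Proposition 3.** *Let Assumptions 1–3 hold, and impose DC power flow with equal susceptances. Suppose $P$ divides $T$ and*
$$
E\ge CE_0,\qquad EF\ge C\sigma^2\log(nT),\qquad
\frac{\sqrt n\,E}F\le T\le\frac{nE^2}{C\sigma^2\log(nT)}.
$$
*With probability at least $1-1/(nT)$, the Jacobian exists and $0\le J_{yx}\le\kappa/(nT)$ for all $x,y$. On this event, each window $W_\omega(x)$ supplies at most a fraction $\kappa(2\omega+1)/T$ of a marginal unit.*

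Appendix E contains the proof.

## IV. Consequences for Decentralized Differentiation

Consider a time decomposition in which one iteration passes information across $O(\omega)$ periods, as overlapping schemes such as [1] do. After $k$ iterations, each estimate depends on emission rates within $O(k\omega)$ periods. In the setting of (2), a mean worst-case error below $1/4$ therefore requires
$$k\omega=\Omega\!\left(\frac{nE^2}{\kappa^2\sigma^2}\right).$$
This is a limit on information, so it applies to every choice of local solver. It does not contradict the convergence theorem of [1], which assumes strict convexity and has a rate that depends on conditioning. It does show that a window calibrated on a small mesh can fail on a large one with identical equipment.

Formula (1) also indicates a remedy in the transport model. Each marginal emissions rate is a ratio of two sums over a zone. A global aggregation of two numbers per zone gives the exact answer.

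## V. Conclusion

In the transport model on a square torus, increasing storage alone changes the horizon of marginal emissions from bounded to proportional to the number of buses. On radial networks of bounded degree, the horizon stays bounded at every capacity.

We have not shown that a single critical capacity separates the two regimes, and our constants are not intended as numerical estimates for real systems. Three extensions remain open: DC power flow at size-independent capacity, irregular meshes, and models with correlated demand, losses or power limits.

## Appendix

### A. Proof of Lemma 1

An edge whose endpoints have different prices is saturated towards the higher price, since otherwise more flow would reduce the cost. Every $S$ satisfies $d(S)-g(S)\le\operatorname{cap}(S)$, with equality for $S=\{p>h\}$. Hence
$$w(S)-\operatorname{cap}(S)\le\sum_{x\in S}(g_x-u_x(h)).$$
The set $\{p>h\}$ gives equality and maximizes the right side. The argument for $\{p<h\}$ is the same.

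Every edge leaving a zone $Z$ is saturated. Its price is therefore the solution $h_{Z,\beta}(d)$ of
$$\sum_{z\in Z}u_z(h)=d(Z)-\beta,$$
where $\beta$ is one of finitely many signed sums of capacities. Each $h_{Z,\beta}$ is continuously differentiable and $\kappa$-Lipschitz in the maximum norm.

By uniqueness and compactness of the set of flows, $p_y$ is continuous in $d$. It is thus a continuous selection of finitely many such functions, and is itself $\kappa$-Lipschitz.

Two different functions $h_{Z,\beta}$ agree only on a null set. If the sets $Z$ differ, one function is strictly increasing in a coordinate on which the other does not depend. If only $\beta$ differs, they never agree. So distinct zones have distinct prices for almost every $d$, and near such a $d$ each $p_y$ equals a single $h_{Z,\beta}$. Differentiating gives (1). ∎

### B. Proofs of Lemma 2 and Proposition 1

*Lemma 2(1).* The net inflow $I_W=d(W)-g(W)$ satisfies $|I_W|\le\operatorname{cap}(W)$, and $\partial I_W/\partial d_y=\rho_y(W)$ for $y\in W$. Gaussian integration by parts gives
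$$
\sum_{y\in W}\mathbb E\rho_y(W)=\sigma^{-2}\,\mathbb E\big[I_W\,(d(W)-\bar d(W))\big]\le\operatorname{cap}(W)\sqrt{|W|}/\sigma .
$$

*Lemma 2(2).* Write $d=d^\perp+\zeta\mathbf 1_W$ with $d^\perp$ orthogonal to $\mathbf 1_W$. Given $d^\perp$, the density of $\zeta$ is at most $\sqrt{|W|}/(\sigma\sqrt{2\pi})$. By (1), $p_x$ is nondecreasing in $\zeta$, with derivative at least $1-\rho_x(W)$. The integral of this derivative over $\{\zeta:|p_x-h|\le\eta\}$ is at most $2\eta$.

*Lemma 2(3).* For any $y$, the difference $p_x-p_y$ is nondecreasing in $d_x$. Its derivative is at least $1/a$ when $|Z(x)|\le a$ and $y\notin Z(x)$. The preceding argument gives
$$\mathbb P\big(|Z(x)|\le a,\ y\notin Z(x),\ |p_x-p_y|\le\eta\big)\le a\eta/\sigma .$$
Sum over the at most $(\Delta+3)^a$ points $y$ within graph distance $a$ of $x$. Outside the resulting event, if $|Z(x)|\le a$, every edge leaving $Z(x)$ has a price gap above $\eta$. Changing each price by at most $\eta/2$ cannot close these gaps. ∎

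*Proposition 1.* If $T\le\omega+1$, then $R(\omega)=0$. Otherwise divide time into at most $2T/(\omega+1)$ intervals $I$ of length at most $\omega+1$. By Cauchy–Schwarz, $\sum_I\sqrt{|I|}\le T\sqrt{2/(\omega+1)}$.

Apply Lemma 2(1) to the sets $V\times I$, of capacity at most $nE$, and then to the sets $\{v\}\times I$, of capacity at most $E+\Delta F|I|$. This gives
$$
R(\omega)\le\frac E\sigma\sqrt{\frac{2n}{\omega+1}},\qquad
R(\omega)\le\frac E\sigma\sqrt{\frac2{\omega+1}}+\frac{\Delta F}\sigma\sqrt{\omega+1}.
$$
Take $\omega=\lfloor8nE^2/\sigma^2\rfloor$ in the first bound and $\omega=\lfloor32E^2/\sigma^2\rfloor$ in the second. ∎

### C. Proofs of Theorem 2 and Theorem 1(a)

Let $\nu(a)=|X|^{-1}\sum_x\mathbb P(|Z(x)|>a)$. Since zones are connected, $R(a)\le\nu(a)$.

**Lemma 3.** *Let Assumptions 1 and 2 hold. Suppose that for every integer $k\ge1$, the set $X$ has a partition into sets $W$ with*
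$$|W|\le\Delta k^2,\qquad\sum_W\operatorname{cap}(W)\le\Gamma\sigma|X|/k .$$
*Then $\nu(a)\le\varepsilon$ for some $a$ depending only on $\varepsilon,\Gamma,\Delta,\kappa$.*

*Proof.* Fix $Y>0$ and integers $k\ge a\ge1$, and put $a'=\lceil2\kappa\Delta k^2\rceil$. For $x$ in a part $W$ and $y\in[0,Y]$, let $\mathbb P_{x,y}$ be the law obtained by raising all demands in $W$ by $y\sigma/k$. We bound three contributions to $\nu(a)$.

First, the derivative of $I_W$ in $y$ is $(\sigma/k)\sum_{x\in W}\rho_x(W)$. By (1), $\rho_x(W)\ge1/2$ whenever $|Z(x)|>a'$. Since $|I_W|\le\operatorname{cap}(W)$,
$$\int_0^Y\sum_{x\in W}\mathbb P_{x,y}(|Z(x)|>a')\,dy\le4k\operatorname{cap}(W)/\sigma .$$
We can therefore fix $y$ for which the average over $x\in X$ of $\mathbb P_{x,y}(|Z(x)|>a')$ is at most $4\Gamma/Y$.

Second, the density of $\mathbb P_{x,y}$ with respect to $\mathbb P$ has second moment at most $e^{\Delta Y^2}$. By Cauchy–Schwarz, the average of $\mathbb P_{x,y}(a<|Z(x)|\le a')$ is at most $e^{\Delta Y^2/2}\sqrt{\nu(a)-\nu(a')}$.

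Third, the shift changes each price by at most $\kappa Y\sigma/k$. Apply Lemma 2(3) to the shifted demands. The probability that $|Z(x)|>a$ before the shift and $|Z(x)|\le a$ after it is at most $2(\Delta+3)^aa\kappa Y/k$.

Together,
$$
\nu(a)\le\frac{4\Gamma}Y+e^{\Delta Y^2/2}\sqrt{\nu(a)-\nu(a')}+\frac{2(\Delta+3)^aa\kappa Y}k .
$$
Choose $Y$ so that the first term is at most $\varepsilon/3$. Then choose $k$, as a function of $a$, so that the last term is at most $\varepsilon/3$. If $\nu(a)>\varepsilon$, it follows that
$$\nu(a)-\nu(a')\ge(\varepsilon/3)^2e^{-\Delta Y^2}.$$
Start from $a=1$ and repeatedly replace $a$ by $a'$. Since $0\le\nu\le1$, such a decrease can occur only a bounded number of times. ∎

*Theorem 2.* Root the tree, and repeatedly cut off a minimal rooted subtree with at least $k$ vertices. This removes at most $n/k$ lines and leaves pieces with at most $\Delta k$ vertices. Also cut time every $k$ periods. Lemma 3 applies with $\Gamma=2(E+F)/\sigma$. ∎

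*Theorem 1(a).* First set $E=0$. In each period, divide the torus into rectangles with sides at most $k$, making no cuts if $k\ge N$. Lemma 3 applies with $\Gamma=8F/\sigma$ and gives $a$ with $\nu(a)\le\varepsilon/2$. Prices in different periods are independent and have no atoms, so each zone almost surely lies in one period.

For $E>0$, the optimal generation solves the problem without storage for the demands $d_{v,t}+s_{v,t}-s_{v,t-1}$. These differ from $d$ by at most $E$, so prices change by at most $\kappa E$. Lemma 2(3) gives
$$R(0)\le\varepsilon/2+2\cdot7^aa\kappa E/\sigma ,$$
which is at most $\varepsilon$ for small $E$. ∎

### D. Proof of Proposition 2

The plan is to replace $d-u(h)$ by a local effective field that accounts for small pockets of congestion. We choose $h_*$ so that this field has mean zero. We then show that its fluctuations cannot create large pockets.

Extend the demands and costs to $\mathbb X=V\times\mathbb Z$. In Steps 1–4, capacities refer to $\mathbb X$, and both capacities and $w=d-u(h)$ are measured in units of $E$.

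Since $E\ge PF$, there is a multiple $\tau$ of $P$ in $[E/F,2E/F]$. A *cell* is a set $\{v\}\times\{i\tau+1,\dots,(i+1)\tau\}$. The cells form the lattice $(\mathbb Z/N\mathbb Z)^2\times\mathbb Z$, with nearest-neighbor adjacency and maximum-norm distance. Each cell has capacity at most $9$. Adjacent cells are joined by capacity at least $1/2$.

The sum of $w$ over a cell has standard deviation $\gamma=\sigma\sqrt\tau/E$, and $\gamma^2\le2\sigma^2/(EF)$. We use a small absolute constant $\alpha\in(0,1)$, fixed at the end of Step 4. By enlarging the constant in the hypothesis, we may assume that $E_0/E\le\alpha/4$, that $\gamma\le\delta$, and that $\gamma$ is as small as needed given $\alpha$.

#### Step 1: Droplets

For finite $A\subset\mathbb X$, put
$$
M^\pm(A)=\max_{S\subset A}\big[\pm w(S)-\operatorname{cap}(S)\big],\qquad
D(A)=w(A)-M^+(A)+M^-(A).
$$
The maximized function is supermodular, because cut capacity is submodular. Taking unions and intersections of maximizers shows three facts: there is a smallest maximizer $S^\pm(A)$, it increases with $A$, and $M^\pm$ is supermodular.

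A *$\pm$droplet* is a nonempty finite connected set $S$ with $S^\pm(S)=S$. The objective is additive over components, so every component of $S^\pm(A)$ is a $\pm$droplet.

**Lemma 4.** *Let $B$ and $U$ be disjoint finite sets, joined by edges of total capacity $\operatorname{cap}(B,U)$.*

1. $|D(B\cup U)-D(B)|\le\operatorname{cap}(U)+2\operatorname{cap}(B,U)$.
2. *If $A$ is the union of a $\pm$droplet and some finite components of its complement, then $\pm D(A)\ge\operatorname{cap}(A)$.*
3. *For $B'\subset B$,*
$$M^\pm(B\cup U)-M^\pm(B)\ge M^\pm(B'\cup U)-M^\pm(B').$$
*Equality holds if every component of $S^\pm(B\cup U)$ that meets $U$ lies in $B'\cup U$.*

*Proof.* (1) Replacing $S\subset U$ by $U\setminus S$ changes its capacity by at most $\operatorname{cap}(U)$. Hence $|D(U)|\le\operatorname{cap}(U)$. Also, $M^\pm(B\cup U)-M^\pm(B)-M^\pm(U)$ lies in $[0,2\operatorname{cap}(B,U)]$.

(2) Take the sign $+$. The set $S=S^+(A)$ contains the droplet, and hence the inner endpoint of every edge leaving $A$. So $\operatorname{cap}(S)=\operatorname{cap}(A)+\operatorname{cap}(A\setminus S)$. It follows that $M^+(A)\le w(A)-\operatorname{cap}(A)+M^-(A)$. The other sign follows by replacing $w$ with $-w$.

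(3) The inequality is supermodularity. For equality, split $S^\pm(B\cup U)$ into the union $S_1$ of the components meeting $U$ and the remainder $S_2$. By monotonicity, $S^\pm(B')=S_1'\cup S_2'$ with $S_i'\subset S_i$. Use $S_1\cup S_2'$ as a candidate in $B'\cup U$, and $S_1'\cup S_2$ as a candidate in $B$. No edge joins $S_1$ to $S_2$, so the two values sum to $M^\pm(B\cup U)+M^\pm(B')$. ∎

#### Step 2: The effective field

Let $\ell_0$ be the power of two in $[1/\gamma,2/\gamma)$, and set $\ell_{k+1}=\ell_k^9$. Let $K$ be the largest index with $16\ell_K\le N$. We take $N$ large enough that $K\ge1$.

A *cube* is a dyadic cube of cells with side at most $N$. A *$k$-box* is a cube of side $\ell_k$. The *rank* of $r\in[1,\infty]$ is the largest $k\in\{1,\dots,K\}$ with $\ell_k\le r$, or $0$ if there is none. The *size* of a connected set is one plus the largest distance between cells meeting it. Its rank is the rank of its size.

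Give the cells independent uniform labels, to be used for breaking ties. Call a cell *rough* if it contains a time interval $I$ with $|w(I)|>\alpha$. Let $\psi_0(z)$ be $w(z)$ clipped to $[-1,1]$. The following definitions proceed by induction, up to index $K$.

- **Charges.** Let $\mu_k$ be the average of $\mathbb E\psi_k$ over a $k$-box. A cube $Q$ whose side $r$ has rank $k$ has charge $q(Q)=\sum_{z\in Q}(\psi_k(z)-\mu_k)$. It is *irregular* if $|q(Q)|>\alpha r^{7/4}$.
- **Bad boxes.** A $0$-box is *bad* if it contains a rough cell or an irregular cube of side less than $\ell_0$. A $(k+1)$-box is bad if it contains more than $\ell_k$ bad $k$-boxes, or an irregular cube with side in $[\ell_k,\ell_{k+1})$.
- **Marked boxes.** A bad $k$-box is *marked* if the $(k+1)$-box containing it has at most $\ell_k$ bad $k$-boxes.
- **Order.** The *$k$-level* of a cell is the largest $j<k$ such that it lies in a marked $j$-box, or $-1$ if there is none. The order $\prec_k$ sorts cells by increasing $k$-level, and then by label.
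- **Field.** If $z$ has $k$-level $-1$, put $\psi_k(z)=\psi_0(z)$. If it has $k$-level $j\ge0$, put
$$\psi_k(z)=D(B\cup z)-D(B),$$
where $B$ is the union of the cells $z'\prec_kz$ within distance $\ell_{j+1}$ of $z$.

The law of $\psi_k$ is invariant under translations by multiples of $\ell_k$, so $\mu_k$ is well defined. Lemma 4(1) gives $|\psi_k|\le27$. By induction, whether a $k$-box is bad depends only on demands and labels within distance $\ell_k$ of it. Likewise, $\psi_k(z)$ depends only on those within $3\ell_k$ of $z$.

The correction $\chi_j=\psi_{j+1}-\psi_j$ vanishes at distance greater than $\ell_j$ from the marked $j$-boxes. A $(j+1)$-box contains at most $\ell_j$ of these. Hence, deterministically,
$$\sum_{z\in Q}|\chi_j(z)|\le C\ell_j^4\qquad\text{for every $(j+1)$-box }Q. \tag{3}$$

#### Step 3: Probability estimates and the choice of price

The mean $m(h)=\mathbb E\,w(z)$ is the same for all cells. It is a continuous decreasing bijection of $\mathbb R$. Consider the values of $h$ with $|m(h)|\le\alpha/4$.

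Split an interval $I$ in a cell into full cycles and a remainder. The differences $u_t(h)-u_t(h_0)$ all have the same sign, so
$$|\mathbb E\,w(I)|\le2|m(h)|+E_0/E\le3\alpha/4 .$$
By the maximal inequality for Gaussian sums, a cell is rough with probability at most $Ce^{-c/\gamma^2}$.

Let $Q$ have side $r$ of rank $k$. Its charge is the sum of the centered sums of $\psi_0,\chi_0,\dots,\chi_{k-1}$ over $Q$. The first is sub-Gaussian with scale $C\gamma r^{3/2}$. The sums of $\chi_j$ over the $(j+1)$-boxes split into at most $C$ families of independent variables. By (3) and Hoeffding's inequality, their centered total is sub-Gaussian with scale
$$C\ell_j^4(r/\ell_{j+1})^{3/2}\le Cr^{3/2}/\ell_j .$$
Adding these scales gives
$$\operatorname{Var}q(Q)\le C\gamma^2r^3,\qquad\mathbb P(Q\text{ is irregular})\le2e^{-c\sqrt r/\gamma^2}. \tag{4}$$

Let $\pi_k$ be the probability that a $k$-box is bad. Then $\pi_0\le C\ell_0^3e^{-c/\gamma^2}$. Among any $\ell_k$ distinct $k$-boxes, at least $c\ell_k$ have disjoint regions of dependence. Therefore
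$$\pi_{k+1}\le(\ell_{k+1}^3\pi_k)^{\lceil c\ell_k\rceil}+C\ell_{k+1}^3e^{-c\sqrt{\ell_k}} .$$
For small $\gamma$, induction gives
$$\pi_k\le\ell_k^{-50},\qquad|\mu_{k+1}-\mu_k|\le C\ell_k^{-50}. \tag{5}$$

It follows that $|\mu_K-m(h)|\le C\gamma$. Moreover, $\mu_K$ is continuous in $h$: it is the expectation of a bounded function of labels and finitely many Gaussian variables, and $h$ changes only the Gaussian means. By the intermediate value theorem, we can choose $h_*$ with $|m(h_*)|\le\alpha/4$ and $\mu_K=0$. From now on $h=h_*$, so
$$|\mu_k|\le C\ell_k^{-50}. \tag{6}$$

Let the *slab* $\Lambda$ be a union of $\lfloor\delta N/\gamma^2\rfloor$ consecutive cubes $Q_1,Q_2,\dots$ of side $N$. Let $\mathcal G$ be the event that:

- $\Lambda$ contains no bad $K$-box;
- $\Lambda$ contains no irregular cube of side at least $\ell_K$;
- every partial sum satisfies $|q(Q_1)+\dots+q(Q_i)|\le\alpha n$.

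Since $N<16\ell_K^9$, the slab has at most $C\ell_K^{38}$ cells. By (4) and (5), the first two conditions fail with probability at most $C\gamma$.

The charges $q(Q_i)$ with even indices are independent and centered, and so are those with odd indices. Their variances sum to at most $C\delta n^2$. Kolmogorov's inequality now gives
$$\mathbb P(\mathcal G^c)\le C\delta. \tag{7}$$

#### Step 4: Every droplet needs a bad box of its own scale

Let $\Omega_k$ be the union of the cells that lie in no bad $j$-box with $k\le j\le K$. These sets increase with $k$.

**Lemma 5.** *On $\mathcal G$, no droplet of rank $k$ is contained in $\Lambda\cap\Omega_k$, for any $0\le k\le K$.*

*Proof.* The constants in this proof do not depend on $\alpha$. Suppose such droplets exist. *Fill* each one by adding the components of its complement whose rank is smaller than its own. Choose a filled set $A$ with the fewest points, over all ranks and both signs.

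Let $k$ be the rank of its droplet. We treat the sign $+$; the other case reverses the inequalities involving $D$. Lemma 4(2) gives
$$D(A)\ge\operatorname{cap}(A)>0. \tag{8}$$
We will contradict this inequality.

*(i) Geometry of $A$.* The set $A$ is connected, and every component of its complement has rank at least $k$. Each added point lies between two points of the droplet at the same bus, so $A$ has rank $k$.

Filling cannot add the infinite parts of $\mathbb X\setminus\Lambda$. Nor can it add part of a bad $j$-box with $j\ge k$, since that box is connected, avoids the droplet and has rank at least $k$. Thus $A\subset\Lambda\cap\Omega_k$.

Any bad box meeting $A$ is contained in a marked box of index less than $k$, namely the largest bad box containing it. Below, "level" means $k$-level. We conclude that a cell of level at most $j$ that meets $A$ lies in $\Omega_{j+1}$.

*(ii) Every $-$droplet in $A\cap\Omega_j$ has rank less than $j$.* Suppose one has rank $i\ge j$. It lies in $\Lambda\cap\Omega_i$, and $i\le k$. Its filled set lies in $A$, because all components of $\mathbb X\setminus A$ have rank at least $k$. By minimality, that filled set equals $A$. Lemma 4(2) then gives $D(A)\le-\operatorname{cap}(A)$, contrary to (8).

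*(iii) Few marked boxes are near the boundary.* Let $\theta(z)=|A\cap z|/\tau$. Call $z$ *mixed* if $0<\theta(z)<1$. Let $\mathcal B$ consist of the cells that are mixed or have a neighbor with a different value of $\theta$. Put $b=|\mathcal B|\ge1$.

Fix $0\le j<k$ and $z\in\mathcal B$, and write $\ell=\ell_{j+1}$. By (i), within distance $\ell$ of $z$ there are at least $\ell/2$ cells meeting $A$, and at least $\ell/2$ meeting its complement.

We claim that this ball contains at least $c\ell^{2/3}$ cells of $\mathcal B$. This is clear if it has at least $\ell/4$ mixed cells. Otherwise it has at least $\ell/4$ full cells and $\ell/4$ empty cells, and the claim follows from the isoperimetric inequality in a three-dimensional box.

Let $n_j$ count the $(j+1)$-boxes within distance $\ell_{j+1}$ of $\mathcal B$. Double counting gives $n_j\le Cb\,\ell_{j+1}^{-2/3}=Cb\,\ell_j^{-6}$. Hence
$$\sum_{0\le j<k}\ell_j^5n_j\le Cb/\ell_0. \tag{9}$$

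Call a cell *exceptional* if it has level $j\ge0$ and is within distance $\ell_{j+1}$ of $\mathcal B$. A $(j+1)$-box has at most $\ell_j^4$ cells of level $j$. By (9), there are at most $Cb/\ell_0$ exceptional cells.

Write $\operatorname{cap}(A)=c_1+c_2$, where $c_2$ counts the boundary edges with both endpoints in a single cell of nonnegative level. Each mixed cell of level $-1$ contributes at least $1/2$ to $c_1$. So does each adjacent pair of full and empty cells. All other mixed cells are exceptional. Therefore $b\le Cc_1+Cb/\ell_0$, and for large $\ell_0$,
$$b\le Cc_1. \tag{10}$$

*(iv) Comparison with the effective field.* Build $A$ by adding the sets $A\cap z$ in the order $\prec_k$.

Let $A_0$ be the part in cells of level $-1$. It lies in $\Omega_0$, so $M^-(A_0)=0$ by (ii), and $D(A_0)\le w(A_0)$. These cells are not rough, so $\psi_k(z)=w(z)$ on them.

If one of them contains $i\ge1$ boundary edges of $A$, then $A\cap z$ consists of at most $i$ intervals. Thus $|w(A\cap z)-\theta(z)w(z)|\le2i\alpha$. Summing gives
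$$D(A_0)\le\sum_{z\text{ of level }-1}\theta(z)\psi_k(z)+4\alpha c_1 .$$

Now consider a cell $z$ of level $j\ge0$ that meets $A$. The set built up to and including $z$ lies in $A\cap\Omega_{j+1}$. By (ii), its $-$droplets have size less than $\ell_{j+1}$.

Discard the earlier cells at distance greater than $\ell_{j+1}$ from $z$. By Lemma 4(3), the increment of $M^-$ is unchanged and the increment of $M^+$ can only decrease. So the increment of $D$ can only increase.

If $z$ is not exceptional, all cells within distance $\ell_{j+1}$ of it are full. The increment of $D$ is then at most $\psi_k(z)$.

If $z$ is exceptional, Lemma 4(1) bounds the increment by $27$ plus the capacity of the boundary edges of $A$ inside $z$. These last capacities sum to $c_2$. Using $|\psi_k|\le27$, we obtain
$$D(A)\le\langle\theta,\psi_k\rangle+4\alpha c_1+c_2+Cb/\ell_0, \tag{11}$$
where the inner product is a sum over cells.

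*(v) The effective field has a small sum over $A$.* Let $\theta_r$ be the function obtained by averaging $\theta$ over cubes of side $r$. Put $\bar r=\ell_{k+1}/2$ if $k<K$, and $\bar r=N$ if $k=K$. Then $\bar r$ has rank $k$. Telescoping over dyadic $r$ gives
$$
\begin{aligned}
\langle\theta,\psi_k\rangle={}&\sum_{0\le j<k}\langle\theta-\theta_{\ell_{j+1}},\chi_j\rangle
+\sum_{r<\bar r}\ \sum_{Q\text{ of side }r}(\theta_r-\theta_{2r})|_Q\;q(Q)\\
&+\sum_{Q\text{ of side }\bar r}\theta_{\bar r}|_Q\;q(Q)+\mu_k\sum_z\theta(z).
\end{aligned} \tag{12}
$$
We bound the four terms in absolute value.

In the first term, only $(j+1)$-boxes meeting $\mathcal B$ contribute. By (3) and (9), it is at most $Cb/\ell_0$.

In the second term, let $Q'$ be the cube of side $2r$ containing $Q$. The discrete $L^1$ Poincaré inequality on $Q'$ gives
$$\big|(\theta_r-\theta_{2r})|_Q\big|\le C|\mathcal B\cap Q'|/r^2 .$$
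The cubes that are not irregular therefore contribute at most $C\alpha b\sum_rr^{-1/4}\le C\alpha b$.

If an irregular cube contributes, then $Q'$ meets both $A$ and $\mathcal B$. On $\mathcal G$ we have $r<\ell_K$, so $Q'$ lies in a bad box. By (i), it lies in a marked $j$-box with $j<k$. Since $|q(Q)|\le54|Q|$, all cubes inside one such box contribute at most $C\ell_j^3\log\ell_j\le C\ell_j^4$. At most $\ell_jn_j$ marked $j$-boxes meet $\mathcal B$. By (9), the irregular cubes contribute at most $Cb/\ell_0$.

For the last two terms, first suppose $k<K$. At each bus that $A$ meets, it meets at most $2\bar r$ cells, and that bus has a cell in $\mathcal B$. Hence $\sum_z\theta(z)\le2\bar rb$. No cube of side $\bar r$ meeting $A$ is irregular, since no bad $(k+1)$-box meets $A$. By (6), the two terms total at most
$$(\alpha\bar r^{-5/4}+C\ell_k^{-50})\,2\bar rb\le C(\alpha+1/\ell_0)\,b .$$

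If $k=K$, then $\mu_k=0$. The sequence $\theta_N|_{Q_i}$, extended by zero outside the slab, has total variation at most $Cb/n$. Summation by parts and the last condition of $\mathcal G$ bound the third term by $C\alpha b$.

Combining (10)–(12) yields
$$D(A)\le c_2+C(\alpha+1/\ell_0)\,c_1 .$$
By (10), $c_1>0$. Fix $\alpha$ small and take $\ell_0$ large, so that $C(\alpha+1/\ell_0)<1$. Then $D(A)<\operatorname{cap}(A)$, contradicting (8). ∎

#### Step 5: From droplets to prices

Suppose $\mathcal G$ holds and $x\in S^\pm(\Lambda)$. Let $k$ be the rank of the component containing $x$. By Lemma 5, this component meets a bad $j$-box with $k\le j<K$. That box is within distance $\ell_{j+1}$ of $x$. By (5) and (7),
$$
\mathbb P(x\in S^\pm(\Lambda))\le C\delta+C\sum_j\ell_{j+1}^3\ell_j^{-50}\le C\delta. \tag{13}
$$

Return to the original units. A slab lasts $T_0$ periods, where
$$\frac{\delta nE^2}{2\sigma^2}\le T_0\le\frac{\delta nE^2}{\sigma^2}.$$
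Since $T\ge nE^2/\sigma^2$, disjoint slabs cover all but a fraction $\delta$ of $X$.

Fix one slab $\Lambda\subset X$ and $\eta>0$. Put
$$S=\{p>h_*+\eta\}\cap\Lambda,\qquad S_0=S^+(\Lambda),\qquad U=S\setminus S_0 .$$
Let $\operatorname{cap}_\Lambda$ count only edges inside $\Lambda$. The edges leaving $\Lambda$ have total capacity at most $nE$.

Write $w^h=d-u(h)$. By Lemma 1, removing $U$ from $\{p>h_*+\eta\}$ cannot improve its objective. Hence
$$w^{h_*+\eta}(U)\ge\operatorname{cap}_\Lambda(S)-\operatorname{cap}_\Lambda(S\cap S_0)-nE .$$
Adding $U$ to $S_0$ cannot improve the objective of $S_0$. Hence
$$w^{h_*}(U)\le\operatorname{cap}_\Lambda(S\cup S_0)-\operatorname{cap}_\Lambda(S_0)+nE .$$
Subtract these inequalities, and use submodularity and $u'\ge1/\kappa$. The result is $\eta|U|/\kappa\le2nE$.

For $\eta=4\kappa\sigma^2/(\delta^2nE)$, this gives $|U|\le\delta nT_0=\delta|\Lambda|$. By (13), $\mathbb E|S|\le C\delta|\Lambda|$. The same argument with $S^-(\Lambda)$ bounds the set $\{p<h_*-\eta\}\cap\Lambda$. Summing over the slabs proves Proposition 2. ∎

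### E. Proof of Proposition 3

Put $\xi=d-\bar d$, and let $\bar\xi$ be its average over $X$. Choose $h$ with $\sum_xu_x(h)=d(X)$. The generation $g_x=u_x(h)$ is optimal if only total energy balance is imposed. We show that, with high probability, it can be delivered with no limit binding.

Write
$$g_{v,t}-d_{v,t}=\big(u_t(h)-\bar d_t-\bar\xi\big)+\big(\bar\xi-\xi_{v,t}\big).$$
The first term is periodic and sums to zero over a cycle. Each battery can absorb it while moving at most $E_0+2P|\bar\xi|$ from half charge.

For the second term, put $\tau=E/F$. Give line edges conductance $1$ and battery edges conductance $\tau^2$. Take the electrical flow on $X$ with net outflows $\bar\xi-\xi$. Its line flows are potential differences, so they obey Kirchhoff's voltage law.

Expand this flow in Fourier modes $k\in(2\pi/N)\mathbb Z^2\cap(-\pi,\pi]^2$ in space, and in cosine modes $\lambda\in(\pi/T)\{0,\dots,T-1\}$ in time. The eigenvalues are comparable to $|k|^2+\tau^2\lambda^2$. A normalized mode changes by at most $C|k|/\sqrt{nT}$ across a line, and by at most $C\lambda/\sqrt{nT}$ across a battery edge. Since $T\ge N\tau$,
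$$
\frac1{nT}\sum_{k\ne0}\sum_\lambda\frac1{|k|^2+\tau^2\lambda^2}
\le\frac C{nT}\sum_{k\ne0}\Big(\frac1{|k|^2}+\frac T{\tau|k|}\Big)\le\frac C\tau .
$$

Each line flow is therefore a centered Gaussian with variance at most $C\sigma^2/\tau$. Each battery flow is a centered Gaussian with variance at most $C\sigma^2(\tau+T/n)$, where the second term comes from $k=0$. Also, $P\bar\xi$ has variance at most $\sigma^2T/n$.

Under the hypotheses, Gaussian tail bounds and a union bound show that all limits hold strictly with probability at least $1-1/(nT)$. The construction is continuous in $d$, so on this event it remains optimal in a neighborhood of $d$. Hence
$$J_{yx}=\frac{u_y'(h)}{\sum_{z\in X}u_z'(h)}\in\Big[0,\frac\kappa{nT}\Big].\qquad∎$$
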